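\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Randomized Kaczmarz\\
with Adversarial Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed linear solver can defend itself against adversarial workers
by asking several workers for the same residual and taking a vote. Huang,
Li, and Needell bounded the mean squared error of a randomized Kaczmarz
method that votes first within rows and then across rows. We give a short,
self-contained proof of their theorem with the same constants. The two
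votes amount to finding the strict maximum of a single table of counts, and
the constants are bounds on the probabilities of its position. The theorem
then follows from one identity. That identity also gives a sharper estimate
and applies to any fixed distribution of the sampled rows.
\end{abstract}

\section{Introduction}
When a computation is spread over many machines, some of them may report
false results, by accident or by design \cite{LSP}. One defense is to
replicate each task and accept the most frequent answer. Huang, Li, and
Needell \cite{HLN} studied this defense for a consistent linear system
\[
Ax^*=b,\qquad A\in\mathbb{R}^{d_1\times d_2},\quad d_1\ge d_2,
\]
with nonzero rows $A_1,\dots,A_{d_1}$. Their solver is a variant of the
randomized Kaczmarz (RK) method, which repeatedly projects the current
estimate onto the hyperplane of a random equation.

In their model, row $r$ is stored by $N_r$ workers, of whom $N_rp_{r,\ell}$
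belong to category $\ell\in\{0,\dots,k\}$. At the estimate $x$, a worker of
category $\ell$ reports $b_r+e_{r,\ell}-A_rx$. Category $0$ is reliable, so
$e_{r,0}=0$, and it is larger than each of the others. Their main theorem
\cite[Theorem~3.5]{HLN} says that the mean squared error decays
geometrically up to a horizon determined by the errors $e_{r,\ell}$. Our
goal is a simpler proof of this theorem. Statement numbers from \cite{HLN}
refer to its arXiv version.

\subsection{Contribution}
The proof in \cite{HLN}, which is the only one we know, follows the stages
of the vote. It computes the distribution of the mode within a row and then
across rows (Lemmas~3.1--3.3, Corollary~3.4, and Appendix~C). It then
expands the residual term and the adversarial term separately, through
nested expectations over row sets, rows, and categories (Lemmas~3.6
and~3.7).

We simplify it in two ways.
(i)~We merge the two stages into one event, whose probability is a single
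count. The row-by-row mode distributions are not needed.
(ii)~We compare the constants with these scalar probabilities before any
vector appears. The nested expectations and both lemmas that estimate them
are then replaced by the one display \eqref{eq:step}.

The underlying tools, counting by polynomial coefficients and orthogonality
of a projection, are classical and are also used in \cite{HLN}. What is new
is the reduction just described and the sharper statements that it yields
(Remark~\ref{rem:main}). No result from the literature is used in the proof.

\subsection{Related work}
\noindent\textbf{Kaczmarz method.}
The projection method goes back to Kaczmarz \cite{Kac}. Strohmer and
Vershynin \cite{SV} proved geometric convergence of RK by combining
Pythagoras' theorem with a bound by the smallest singular value. Needell
\cite{Nee} extended the argument to noisy right-hand sides, and Zouzias and
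Freris \cite{ZF} improved the horizon. Other row weights were treated by
Needell, Srebro, and Ward \cite{NSW}. The geometric step in our proof is the
one from \cite{SV,Nee,ZF}.

\medskip
\noindent\textbf{Robust optimization.}
Quantile methods \cite{HNRS} handle corrupted equations by avoiding large
residuals. Recent variants use a whitelist \cite{SHR} or general residual
weights \cite{Chen}, and the analysis in \cite{Chen} starts from the same
projection identity as ours. Voting among workers was applied to RK in
\cite{LHN}, with one row per iteration. In that case the method is analyzed
as a random choice among $k+1$ linear systems \cite[Appendix~A]{HLN}. This
is the closest precedent for our approach. We take the random choice to be
among individual equations, so that the row and the category may be
dependent. Generating functions for the largest cell count are also well
known in statistics; see Levin \cite{Lev} for the multinomial case.

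\section{Method}\label{sec:method}
Fix $1\le d_0\le d_1$ and sample sizes $1\le n_r\le N_r$. As in \cite{HLN},
the least number of votes accepted from row $r$ is
\[
g_0(r)=\max\bigl(\lceil n_r/(k+1)\rceil,\ \lceil n_rp_{r,0}\rceil\bigr),
\]
and groups of equal answers are identified with categories. We record the
votes of one iteration in a table $X$, with a row for each sampled equation
and a column for each category. The cell $(t,\ell)$ \textbf{wins} if
$X_{t,\ell}\ge g_0(t)$ and $X_{t,\ell}$ is strictly larger than every other
entry of $X$. Algorithm~\ref{alg} states the method in these terms.

\begin{algorithm}[ht]
\caption{Mode-based distributed RK without block-list, as analyzed in
\cite{HLN}}\label{alg}
\begin{algorithmic}[1]
\FOR{$i=1,2,\dots$, with fresh randomness each time}
\STATE Draw a uniform $d_0$-element subset $\tau$ of
$[d_1]=\{1,\dots,d_1\}$
\STATE Independently for each $r\in\tau$, draw a uniform $n_r$-element
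subset of its workers
\STATE Let $X_{r,\ell}$ be the number of workers drawn for row $r$ from
category $\ell$
\STATE If a cell $(t,\ell)$ wins, set
$x_i=x_{i-1}+\dfrac{b_t+e_{t,\ell}-A_tx_{i-1}}{\|A_t\|^2}A_t^\top$
\STATE If no cell wins, set $x_i=x_{i-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is the process for which the theorem is proved in
\cite[Section~3]{HLN}. The update is the one displayed there, the update
probabilities are those of \cite[Lemma~3.3]{HLN}, and no stopping test is
applied. The informal description and the pseudocode in
\cite[Section~2]{HLN} differ from that process: they break ties, and the
pseudocode compares rows by the magnitude of the residual.
Example~\ref{ex} shows that the bound is false for those variants.

\section{Theoretical results}
We first compute the probability that a given cell wins, and then prove the
theorem. Table~\ref{tab} lists the notation. All norms are Euclidean.

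\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
$u_t$ & The unit vector $A_t^\top/\|A_t\|$\\ \hline
$\tilde A$ & The matrix with rows $u_t^\top$\\ \hline
$\sigma_{\min}(\tilde A)$ & The minimum of $\|\tilde Az\|$ over unit
vectors $z$\\ \hline
$\tilde e_{t,\ell}$ & The scaled error $e_{t,\ell}/\|A_t\|$\\ \hline
$\tilde e_t$ & The vector $(\tilde e_{t,0},\dots,\tilde e_{t,k})$\\ \hline
$\tau$ & A subset of $[d_1]$ of size $d_0$\\ \hline
$\pi_{t,\ell}$ & The probability that $(t,\ell)$ wins in one
iteration\\ \hline
\end{tabular}
\end{table}

\subsection{Mode distribution}
Write $[y^m]f$ for the coefficient of $y^m$ in a polynomial $f$. The
constants of \cite{HLN} are built from
\begin{equation}\label{eq:ab}
a^r_{g,\ell}=[y^{n_r-g}]\prod_{m\ne\ell}\sum_{j=0}^{g-1}
\binom{N_rp_{r,m}}{j}y^j,\qquad
b^r_g=[y^{n_r}]\prod_{m=0}^{k}\sum_{j=0}^{g-1}\binom{N_rp_{r,m}}{j}y^j.
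\end{equation}
These enter only through the combination
\[
w_{t,\ell}(g,\tau)=
\frac{\binom{N_tp_{t,\ell}}{g}a^t_{g,\ell}}{\binom{N_t}{n_t}}
\prod_{s\in\tau\setminus\{t\}}\frac{b^s_g}{\binom{N_s}{n_s}},
\qquad t\in\tau.
\]

\begin{lemma}\label{lem}
Whatever the current estimate is,
\[
\pi_{t,\ell}=\binom{d_1}{d_0}^{-1}\sum_{\tau\ni t}\
\sum_{g=g_0(t)}^{n_t}w_{t,\ell}(g,\tau).
\]
\end{lemma}

\begin{proof}
Fix $\tau\ni t$. There are $\prod_{s\in\tau}\binom{N_s}{n_s}$ equally likely
choices of workers, and $\prod_{s,m}\binom{N_sp_{s,m}}{X_{s,m}}$ of them
produce a given table $X$ with row sums $n_s$. Add up the latter product
over all tables with $X_{t,\ell}=g$ and every other entry below $g$. By
multiplying out \eqref{eq:ab}, the total is
$\binom{N_tp_{t,\ell}}{g}a^t_{g,\ell}\prod_{s\in\tau\setminus\{t\}}b^s_g$.
So these tables have probability $w_{t,\ell}(g,\tau)$. Now sum over $g$ and
average over $\tau$.
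\end{proof}

\subsection{Convergence without block-list}

\begin{theorem}[Huang, Li, and Needell]\label{thm}
Let $Ax^*=b$, and let the errors $e_{t,\ell}$, $\ell\ge1$, and the starting
point $x_0$ be arbitrary. For all $i\ge0$, the iterates of
Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\E\|x_i-x^*\|^2\le\alpha^i\|x_0-x^*\|^2
+\frac{1-\alpha^{i+1}}{1-\alpha}\sum_{t\in[d_1]}\beta_t\|\tilde e_t\|^2,
\end{equation}
where
\begin{align*}
\alpha&=1-Q_{\min}\frac{d_0}{d_1}\sigma_{\min}^2(\tilde A),\\
Q_{\min}&=\min_{\tau,\ t\in\tau}\ \sum_{g=g_0(t)}^{n_t}\sum_{\ell=0}^k
w_{t,\ell}(g,\tau),\\
\beta_t&=\binom{d_1}{d_0}^{-1}\sum_{\tau\ni t}\ \sum_{g=g_0(t)}^{n_t}
\max_{0\le\ell\le k}w_{t,\ell}(g,\tau).
\end{align*}
If $\alpha=1$, the quotient in \eqref{eq:main} is read as $i+1$.
\end{theorem}

These are exactly the constants of \cite[(3.4)]{HLN}. There the sum over
$\ell$ is written as
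$q^t_g\prod_{s\in\tau\setminus\{t\}}b^s_g/\binom{N_s}{n_s}$, and the maximum
over $\ell$ as $Q_{\max}(t,g,\tau\setminus\{t\})$.

\begin{proof}
A fraction $d_0/d_1$ of the sets $\tau$ contain $t$, so Lemma~\ref{lem}
gives
\begin{equation}\label{eq:pi}
\sum_{\ell}\pi_{t,\ell}\ge\frac{d_0}{d_1}Q_{\min},
\qquad \pi_{t,\ell}\le\beta_t.
\end{equation}
Run one iteration from any point $x^*+z$, and call the result $x^*+z'$. If
no cell wins, then $z'=z$. If $(t,\ell)$ wins, then
$z'=z-\langle u_t,z\rangle u_t+\tilde e_{t,\ell}u_t$. That is, the
coordinate of $z$ along $u_t$ is overwritten by $\tilde e_{t,\ell}$, and
the orthogonal part is kept. With $B=\sum_t\beta_t\|\tilde e_t\|^2$,
Pythagoras' theorem and \eqref{eq:pi} give
\begin{equation}\label{eq:step}
\begin{aligned}
\E\|z'\|^2
&=\|z\|^2+\sum_{t,\ell}\pi_{t,\ell}
 \bigl(\tilde e_{t,\ell}^2-\langle u_t,z\rangle^2\bigr)\\
&\le\|z\|^2+B-\frac{d_0}{d_1}Q_{\min}\|\tilde Az\|^2
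\ \le\ \alpha\|z\|^2+B.
\end{aligned}
\end{equation}
The left side is nonnegative however large $z$ is, so $\alpha\ge0$. We may
therefore iterate \eqref{eq:step}, which yields
$\E\|x_i-x^*\|^2\le\alpha^i\|x_0-x^*\|^2+B\sum_{j=0}^{i-1}\alpha^j$.
The right side of \eqref{eq:main} exceeds this by $\alpha^iB\ge0$.
\end{proof}

This completes the proof. The following remarks record what else it gives.

\begin{remark}\label{rem:main}\leavevmode
\begin{enumerate}
\item[(i)] \emph{Sharper constants.} Put
$M=\sum_{t,\ell}\pi_{t,\ell}u_tu_t^\top$ and
$\nu=\sum_{t,\ell}\pi_{t,\ell}\tilde e_{t,\ell}^2$. The first line of
\eqref{eq:step} reads $\E\|z'\|^2=z^\top(I-M)z+\nu$. With
$\alpha_*=1-\lambda_{\min}(M)\in[0,\alpha]$, the same iteration gives
\begin{equation}\label{eq:sharp}
\E\|x_i-x^*\|^2\le\alpha_*^i\|x_0-x^*\|^2+\nu\sum_{j=0}^{i-1}\alpha_*^j.
\end{equation}
For $d_2=1$ this is an equality.

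\item[(ii)] \emph{The meaning of $\beta_t$.} Let $\ell\ne0$, and consider a
table of positive probability in which $(t,\ell)$ wins with $g$ votes while
$(t,0)$ has $j$. Swapping these two entries makes $(t,0)$ win with $g$
votes. Since $p_{t,\ell}<p_{t,0}$, the ratio of the old probability to the
new one is
\[
\prod_{h=j}^{g-1}\frac{N_tp_{t,\ell}-h}{N_tp_{t,0}-h}
\le\frac{p_{t,\ell}}{p_{t,0}}<1.
\]
The swap is injective, so $w_{t,\ell}\le(p_{t,\ell}/p_{t,0})\,w_{t,0}$.
Hence $\beta_t=\pi_{t,0}$, the probability of a \emph{correct} update with
row $t$, and $\pi_{t,\ell}\le(p_{t,\ell}/p_{t,0})\beta_t$. In particular,
$\nu<B$ whenever $B>0$.

\item[(iii)] \emph{Other sampling rules.} If $\tau$ is drawn from any fixed
distribution, then \eqref{eq:sharp} still holds, with
$\pi_{t,\ell}=\sum_{\tau\ni t}\mathbb{P}(\tau)\sum_{g=g_0(t)}^{n_t}
w_{t,\ell}(g,\tau)$. Other sampling rules were proposed as future work in
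\cite[Section~5]{HLN}.
\end{enumerate}
\end{remark}

\subsection{Tie-breaking}
The constants in Theorem~\ref{thm} count only strict winners. The next
example shows that they cannot be kept by any method that updates whenever
some sampled row has a mode, however it chooses among the modes.

\begin{example}\label{ex}
Let $d_0=d_1=20$ and $d_2=1$. Let $A$ be the all-ones column, $b=0$, and
$x_0=x^*=0$. Give each row three reliable workers and two workers with error
$1$, and take $n_r=2$. Then $g_0(r)=2$, $a^r_{2,\ell}=1$, and $b^r_2=6$, so
\[
\beta_t=0.3\cdot0.6^{19},\qquad \alpha=1-8\cdot0.6^{19}\in(0,1).
\]
For $i=1$, the right side of \eqref{eq:main} is
$20(1+\alpha)\beta_1<20\cdot0.6^{20}$.

A row has a correct mode, no mode, or a false mode with probabilities $0.3$,
$0.6$, and $0.1$. Thus, with probability $0.7^{20}-0.6^{20}$, some row has a
mode and all modes are false. On this event a method of the above kind has
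$|x_1|=1$. Since $(7/6)^{20}>21$, it satisfies
\[
\E|x_1-x^*|^2\ge0.7^{20}-0.6^{20}>20\cdot0.6^{20},
\]
and so it violates \eqref{eq:main}.
\end{example}

Breaking ties costs only a larger horizon. Suppose that a method uses the
winner when there is one, and otherwise uses any cell of the table or none,
possibly depending on the past. Let $\delta_t$ be the probability that
$t\in\tau$ and no cell wins. Given the past, the method uses $(t,\ell)$ with
a probability between $\pi_{t,\ell}$ and $\pi_{t,\ell}+\delta_t$. Inserting
these probabilities in \eqref{eq:step} proves \eqref{eq:main} with the same
$\alpha$ and with $\beta_t+\delta_t$ in place of $\beta_t$.

\section{Conclusion and future work}
The vote influences the iterates only through the probabilities
$\pi_{t,\ell}$. Once these are singled out, the theorem of Huang, Li, and
Needell follows from one count and one application of Pythagoras' theorem.
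The first line of \eqref{eq:step} remains true, with conditional
probabilities, when a block-list is used or when rows are compared by their
residuals. Good estimates of those probabilities would give error bounds for
these variants, which we have not attempted here.

\end{document}
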